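# Identification of a mixture of Markov jump processes from irregularly spaced visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many regimes of a general mixture of Markov jump processes can be identified when all subjects are seen at the same $n+1$ visits. For unconstrained intensity matrices on $w$ states, counting parameters allows at most $w^{n-1}$ regimes. We prove that this count is attained for almost every choice of visit times, and for the explicit schedule $0,1,3,7,\dots$. A generic mixture of $M$ regimes has nonsingular Fisher information if and only if $M\le w^{n-1}$, and it is globally identified if $M<w^{n-1}$. With equally spaced visits, the number of identifiable regimes is bounded by a polynomial in $n$. For unconstrained mixtures with absorbing states we determine the number to within $w$. We do the same for long panels from irreducible processes with prohibited transitions. The proofs use the aliases of an intensity matrix to show that each additional visit multiplies the number of regimes by $w$.

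**keywords**: mixture of Markov jump processes, panel data, identifiability, Fisher information matrix, aliasing, heterogeneous population

## 1 Introduction

This paper determines how much population heterogeneity can be recovered from a few intermittent observations of each subject. The model is the general mixture of Frydman and Surya (2022), in which every regime has its own intensity matrix and the regime probabilities depend on the initial state. They estimate it from continuously observed paths, and name observation at discrete times as a problem for further work. In that setting one must first know whether the data determine the mixture at all. Singer and Spilerman (1976a) pointed out that the observation plan alone can leave the parameters of a longitudinal model unidentified. We show that the spacing of the visits decides whether the number of identifiable regimes grows polynomially or exponentially with the number of visits, and we find the threshold.

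Let the state space be $S=E\cup\Delta$, with $w\ge2$ non-absorbing states in $E$ and $d\ge0$ absorbing states in $\Delta$. A set of $\nu$ permitted transitions $i\to j$, with $i\in E$ and $j\ne i$, is given. We assume throughout that every state can be reached from every state of $E$. The model is *unconstrained* if all such transitions are permitted, so that $\nu=w(w+d-1)$. A subject starts in $i\in E$ with probability $\pi_i$. It then belongs to regime $m\in\{1,\dots,M\}$ with probability $\phi_{i,m}$ and moves according to the intensity matrix $Q_m$. Its state is recorded at times
$$0=t_0<t_1<\dots<t_n,\qquad n\ge2,$$
with gaps $h_l=t_l-t_{l-1}$. We call the schedule *staggered* if
$$h_l\notin \mathbb Zh_{l+1}+\dots+\mathbb Zh_n\qquad(1\le l<n),\tag{1}$$
and *independent* if the gaps are linearly independent over the rationals. Independent schedules are staggered, and almost every schedule is independent. The doubling schedule $t_l=2^l-1$ is also staggered.

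In the unconstrained model without absorbing states, the observed table has $w^{n+1}$ cells and each regime has $w^2$ parameters. No schedule can therefore identify more than $w^{n-1}$ generic regimes. Our main result, Theorem 1, says that every staggered schedule reaches this bound locally, and identifies every smaller number of generic regimes globally. Hence the least number of visits giving nonsingular Fisher information for $M$ generic regimes is exactly
$$\lceil\log_wM\rceil+2 .$$
Equally spaced panels need at least of the order of $M^{1/\nu}$ visits. On two states, eleven equally spaced visits identify at most 28 regimes, whereas eleven staggered visits identify 511.

Earlier identification results concern consecutive observations of a discrete-time chain, which correspond to equal spacing. Kasahara and Shimotsu (2009) and Higgins and Jochmans (2023) identify finite mixtures under rank conditions. Browning and Carro (2014) study two-state chains, where the counting bound is quadratic in the length of the panel. Gupta *et al.* (2016) and Spaeh and Tsourakakis (2023) recover mixtures with $M\le w/2$ from three consecutive states. Spaeh and Tsourakakis (2024) apply these methods to equally spaced samples of jump processes. An argument that requires the regimes to have linearly independent laws for both the past and the future of a visit stops at $w^{\lfloor n/2\rfloor}$ regimes, which is about the square root of the threshold found here.

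It is classical that different intensity matrices, called aliases, can share a transition matrix, and that incommensurable gaps separate them; see Cuthbert (1973) and Singer and Spilerman (1976b). The new step here is to use complex aliases as test points for the rank of a mixture. A regime is split into $w$ aliases that differ over the first gap and agree over all later gaps, which gives an induction on $n$ without any loss.

Two other ideas come from the theory of tensor decompositions. Specializing the weights to coordinate vectors is a standard device there; see Abo *et al.* (2009). The passage from local to global identification adapts the contact-locus and trisecant arguments of Chiantini and Ciliberto (2002) and Chiantini and Ottaviani (2012). Massarenti and Mella (2024) give a general result of this kind for projective varieties. Our model is in general transcendental, and we give a direct proof.

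Section 2 describes the observed law and gives the upper bounds. Section 3 reduces identification to a linear independence condition, which Section 4 verifies to prove the main theorem. Absorbing states are treated in Section 5 and prohibited transitions in Section 6. Section 7 draws the consequences for estimation and design, and Section 8 states what remains open. Two technical lemmas are proved in the Appendix.

## 2 The observed law and the counting bound

### 2.1 The law of the observed record

Let $\mathcal Q$ be the $\nu$-dimensional space of real $S\times S$ matrices with zero row sums whose off-diagonal entries vanish outside the permitted transitions. Write $\partial_\xi$ for differentiation in the direction $\xi\in\mathcal Q$. A property holds *generically* if it holds outside the zero set of a nonzero analytic function. Such a zero set is closed and has Lebesgue measure zero. In particular, analytic vectors that are linearly independent at one point are so generically.

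A *record* is a sequence $x=(x_1,\dots,x_n)\in S^n$ that stays constant after entering $\Delta$. There are
$$B=w^n+d(1+w+\dots+w^{n-1})$$
records. For $Q\in\mathcal Q$ and $i\in E$, put $P_l=\exp(h_lQ)$ and define $F_i(Q)\in\mathbb R^B$ by
$$F_i(Q)(x)=P_1(i,x_1)P_2(x_1,x_2)\cdots P_n(x_{n-1},x_n).$$
The coordinates of $F_i(Q)$ sum to one. They are positive when the permitted intensities are positive. We shall also use that, for generic $Q$,
$$\partial_\xi P_l=0\quad\text{implies}\quad\xi=0,\tag{2}$$
which follows because it is true at $Q=0$.

For $s\in\mathbb R^E$, let $F(s,Q)=(s_iF_i(Q))_{i\in E}\in\mathbb R^{wB}$. With weights $s_m=(\pi_i\phi_{i,m})_{i\in E}$ and $\theta=(s_m,Q_m)_{m\le M}$, the joint law of the initial state and the record is
$$\Psi(\theta)=\sum_{m=1}^MF(s_m,Q_m).$$
The properties we study are unchanged when all weights are multiplied by a common positive constant. We therefore drop the constraint that the weights sum to one. "Almost every $\theta$" refers to Lebesgue measure on the $M(w+\nu)$ positive weights and intensities.

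### 2.2 Identification and the Fisher information

Two mixtures are *equivalent* if, after relabeling the regimes, they have the same weights and the same matrices $\exp(h_lQ_m)$ for all $l$ and $m$. We say that $\theta$ is *identified* if every mixture with at most $M$ regimes and the same observed law is equivalent to $\theta$. The competing mixture need not be generic.

If two gaps have an irrational ratio, the gaps generate a dense subgroup of $\mathbb R$, and equivalent mixtures have the same intensity matrices. For any schedule the same is true if all exit rates are at most $3/h_1$, since $h_1Q_m$ is then the principal logarithm of $\exp(h_1Q_m)$.

The Fisher information $I(\theta)$ is the quadratic form $\delta\mapsto\sum_c(D\Psi(\theta)\delta)_c^2/\Psi(\theta)_c$, summed over the cells $c$, on directions that preserve the total weight. Every direction in the kernel of the Jacobian $D\Psi$ preserves the total weight. Thus $I(\theta)$ is nonsingular if and only if $D\Psi(\theta)$ has rank $M(w+\nu)$. Define the *counting bound*
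$$C=\frac{wB}{w+\nu}.$$

**Proposition 1.** *In each of the following cases, $I(\theta)$ is singular for every $\theta$, and almost every $\theta$ is not identified.*

*(i) $M>C$.*

*(ii) The model is unconstrained, all gaps are integer multiples of $h$, $t_n=Lh$, and $M>\binom{L+\nu}{\nu}/(w+d)$.*

**Proof.** The rank of $D\Psi$ is at most $wB$. In case (ii), every coordinate of $F_i$ is a polynomial of degree at most $L$ in the $\nu$ free entries of $\exp(hQ)$, so the rank is at most $w\binom{L+\nu}{\nu}$. In both cases it is less than $M(w+\nu)$. Near a generic $\theta$ the rank is constant, so the level set of $\Psi$ through $\theta$ has positive dimension. By (2), no other nearby point is equivalent to $\theta$. ∎

For equal spacing $L=n$, so (ii) is a polynomial bound in $n$.

## 3 A linear criterion for identification

For an integer $J\ge1$, consider the following condition.

**Condition $(\mathrm I_J)$.** For each $i\in E$ and generic $Q_1,\dots,Q_{wJ}$, the $wJ$ vectors $F_i(Q_m)$, together with the $\nu J$ partial derivatives of $F_i$ at $Q_1,\dots,Q_J$, are linearly independent.

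By symmetry, the derivatives may then be taken at any $J$ of the points. Although the condition involves only first derivatives, it implies global identification.

**Proposition 2.** *Suppose $(\mathrm I_J)$ holds. If $M\le wJ$, then $I(\theta)$ is nonsingular for almost every $\theta$. If $M<wJ$, then almost every $\theta$ is identified.*

**Proof.** We regard $\Psi$ as an analytic map on all of $\mathbb R^{M(w+\nu)}$. The column space $\Lambda(\theta)$ of $D\Psi(\theta)$ is spanned by the vectors
$$F(s,Q_m)\quad(s\in\mathbb R^E),\qquad \partial_\xi F(s_m,Q_m)\quad(\xi\in\mathcal Q),\qquad m\le M.\tag{3}$$
Take each $s_m$ to be a unit vector $e_i$, using each $e_i$ at most $J$ times. The Jacobian is then block diagonal. Its $i$th block consists of all the $F_i(Q_m)$ and the derivatives of $F_i$ at no more than $J$ points. By $(\mathrm I_J)$ it has full column rank for generic $Q_m$. This proves the first assertion. From now on let $M<wJ$.

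*Step 1: two generic properties.* Let $V_i$ be the span of $F_i(Q_1),\dots,F_i(Q_M)$. Let $T_{i,m}$ be the span of $V_i$ and the derivatives of $F_i$ at $Q_m$. Generically $\dim V_i=M$ and $\dim T_{i,m}=M+\nu$. We claim that generically:

(a) for each $m$, if $\partial_\xi F(s,Q_m)\in\Lambda(\theta)$ for all $s$, then $\xi=0$;

(b) for each $i$, the spaces $T_{i,1},\dots,T_{i,M}$ are distinct.

For (a), let $m=1$. Choose unit weights as above with $s_1=e_1$, using $e_2$ at most $J-1$ times. This is possible because $M<wJ$. Append the $\nu$ partial derivatives of $F(e_2,Q_1)$ to the Jacobian. The enlarged matrix is still block diagonal, with derivatives at no more than $J$ points in each block. It therefore has full column rank at some $\theta$, hence generically, and (a) follows.

For (b), fix generic $Q_2,\dots,Q_M$. Let $W$ be spanned by $F_i(Q_2),\dots,F_i(Q_M)$ and the derivatives of $F_i$ at $Q_2$, so that $\dim W=M-1+\nu$. By $(\mathrm I_J)$, the values of $F_i$ span a space of dimension at least $(w+\nu)J\ge M+1+\nu$. Hence $F_i$ modulo $W$ is not confined to a line. At some $Q_1$, the value of $F_i$ and one of its derivatives are therefore independent modulo $W$. At that point $\dim(T_{i,1}+T_{i,2})>M+\nu$, so this inequality holds generically, which proves (b).

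*Step 2: a smooth family of competitors.* Suppose the set of unidentified $\theta$ is not null. Pad any competitor that has fewer regimes with zero weights. The set
$$Z=\{(\theta,\theta'):\Psi(\theta)=\Psi(\theta'),\ \theta'\text{ is not equivalent to }\theta\},$$
with $\theta$ positive and $\theta'$ real, is an analytic subset of an open set. It is thus a countable union of analytic manifolds (Krantz and Parks, 2002, Chapter 6). By Sard's theorem, the projection $(\theta,\theta')\mapsto\theta$ is a submersion at some point of one of them.

We obtain an analytic map $\theta\mapsto\theta'=(s'_k,Q'_k)_{k\le M}$ on a nonempty open set, whose graph lies in $Z$. Shrink this set so that $\theta$ is generic. Differentiating $\Psi(\theta)=\Psi(\theta')$ shows that the map is a local diffeomorphism and that
$$\Lambda(\theta')=\Lambda(\theta).\tag{4}$$
After shrinking again, we may assume that $\theta'$ is also generic.

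*Step 3: the spaces $V_i$ agree.* Replace one weight vector $s_m$ by $cs_m$, with $c$ near 1. By (3), $\Lambda(\theta)$ does not change. By (4), $F(s,Q'_k(c))$ stays in this fixed space for every $s$ and $k$. Property (a) at $\theta'$ then gives $dQ_k'/dc=0$ at $c=1$. Differentiating $\Psi(\theta)=\Psi(\theta')$ in $c$ now yields
$$F(s_m,Q_m)=\sum_kF(ds'_k/dc,\,Q'_k).$$
The entries of $s_m$ are positive, so $F_i(Q_m)$ lies in the span of the $F_i(Q'_k)$ for all $i$ and $m$. By dimension, that span equals $V_i$ throughout the open set.

*Step 4: the regimes agree.* Fix $i$ and $k$, and write $F_i(Q_k')=\sum_ma_m(\theta)F_i(Q_m)$ with analytic coefficients. If $a_m\ne0$, differentiation in $Q_m$ shows that $T_{i,m}$ lies in the span of $V_i$ and the derivatives of $F_i$ at $Q_k'$. This span has dimension at most $M+\nu$, so it equals $T_{i,m}$. By (b), at most one $a_m$ is nonzero. Since coordinates sum to one, $F_i(Q_k')=F_i(Q_m)$ for some $m$.

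Ratios of marginal sums of the positive vector $F_i(Q_m)$ give row $i$ of $P_1$ and all of $P_2,\dots,P_n$. The matrices $\exp(h_2Q_m)$ are generically distinct, so $m=m(k)$ does not depend on $i$. Hence $Q'_k$ and $Q_{m(k)}$ have the same transition matrices over all gaps. Because $\dim V_i=M$, the map $k\mapsto m(k)$ is a permutation and $s'_k=s_{m(k)}$. Thus $\theta'$ is equivalent to $\theta$, a contradiction. ∎

## 4 The number of identifiable regimes

### 4.1 Formal regimes

We verify $(\mathrm I_J)$ at points where the exponentials of the eigenvalues are treated as separate variables. Let $A$ be the $E\times E$ block of $Q$. Put $r=w$ if $d\ge1$, and $r=w-1$ if $d=0$.

**Lemma 1.** *There is an open ball $O\subset\mathcal Q$ of matrices with positive permitted intensities, on which (2) holds and*
$$A=\sum_{a=1}^w\lambda_av_a\eta_a .$$
*Here the distinct eigenvalues $\lambda_a$, and the dual bases of right eigenvectors $v_a$ and left eigenvectors $\eta_a$, are complex-valued analytic functions on $O$. Moreover:*

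*(i) $\lambda_1,\dots,\lambda_r$ are nowhere zero and are linearly independent functions, and $\lambda_w=0$ if $d=0$;*

*(ii) no coordinate of any $v_a$ vanishes on $O$.*

**Proof.** See part A of the Appendix. ∎

Let $\Pi_a$ be the spectral projection of $Q$ for $\lambda_a$. On $O$ we have
$$P_l=I+\sum_{a=1}^r(\mu_{a,l}-1)\Pi_a,\qquad \partial_\xi\mu_{a,l}=h_l(\partial_\xi\lambda_a)\mu_{a,l},\tag{5}$$
where $\mu_{a,l}=\exp(h_l\lambda_a)$. We now regard the $\mu_{a,l}$ as indeterminates. Let $\mathcal R$ be the ring of polynomials in them with coefficients analytic on $O$. The second formula in (5) and the product rule define $\partial_\xi$ on $\mathcal R$. The coordinates of $F_i$ and $\partial_\xi F_i$ belong to $\mathcal R$.

Let $\Gamma=\mathbb Zh_1+\dots+\mathbb Zh_n$. A *formal regime* is a pair $z=(Q,\mu)$ with $Q\in O$ and $\mu_{a,l}=\chi_a(h_l)$, where $\chi_1,\dots,\chi_r$ are any homomorphisms from $\Gamma$ to the multiplicative group $\mathbb C^*$. The choice $\chi_a(h)=\exp(h\lambda_a)$ gives the *actual* regime $Q$. For an independent schedule, every array $\mu$ with nonzero entries occurs, and in that case we admit zero entries as well.

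For a vector $f$ with coordinates in $\mathcal R$, its *jet* at $z$ is the complex vector space
$$\operatorname{Jet}_zf=\operatorname{span}\{f(z),\ \partial_\xi f(z):\xi\in\mathcal Q\}.$$

**Lemma 2.** *Consider a list of values and partial derivatives of $F_i$ at $N$ regimes. If it is linearly independent at some formal regimes $z_1,\dots,z_N$, then it is linearly independent at generic $Q_1,\dots,Q_N\in\mathcal Q$.*

**Proof.** Take a maximal minor that is nonzero at $z_1,\dots,z_N$. By continuity we may assume that no entry of $\mu$ is zero. Collecting monomials, we can write the minor at any such formal regimes as a finite sum
$$\sum_\gamma c_\gamma(Q_1,\dots,Q_N)\prod_{m,a}\chi_{m,a}(\gamma_{m,a})$$
over distinct arrays $\gamma=(\gamma_{m,a})$ with entries in $\Gamma$. Some coefficient $c_{\gamma^0}$ is not identically zero. By Lemma 1(i), we can choose $Q_m\in O$ such that $c_{\gamma^0}\neq0$ and the numbers $\beta_\gamma=\sum_{m,a}\gamma_{m,a}\lambda_a(Q_m)$ are distinct.

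Replacing $Q$ by $tQ$, with $t>0$, multiplies $\lambda_a$ by $t$ and $\partial_\xi\Pi_a$ by $1/t$. It leaves $\Pi_a$ and $\partial_\xi\lambda_a$ unchanged. The actual minor at $tQ_1,\dots,tQ_N$ is therefore
$$\sum_\gamma \tilde c_\gamma(1/t)\exp(t\beta_\gamma),$$
where the $\tilde c_\gamma$ are polynomials with $\tilde c_\gamma(1)=c_\gamma$. Exponentials with distinct exponents are linearly independent over the rational functions. So the actual minor is a nonzero analytic function on $\mathcal Q^N$. ∎

### 4.2 Splitting a regime into aliases

The following lemma is the source of the factor $w$.

**Lemma 3.** *Let the schedule be staggered, and let $z$ be a formal regime with all $\mu_{a,1}\neq0$. There are formal regimes $z^1,\dots,z^w$, with $z^w=z$, which differ from $z$ only in the $\mu_{a,1}$ and have the following property. Let $f_j$, $j\in E$, be vectors over $\mathcal R$ that do not involve the $\mu_{a,1}$, and put*
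$$f_i^+=\sum_{j\in E}P_1(i,j)\,e_j\otimes f_j .$$
*Then, for every $i\in E$,*
$$\sum_{g=1}^w\mathbb C f_i^+(z^g)=\bigoplus_{j\in E}e_j\otimes\mathbb Cf_j(z),\qquad 
\sum_{g=1}^w\operatorname{Jet}_{z^g}f_i^+=\bigoplus_{j\in E}e_j\otimes\operatorname{Jet}_zf_j .\tag{6}$$

**Proof.** Characters separate the points of a finitely generated abelian group. By (1), there is therefore a homomorphism $\omega:\Gamma\to\mathbb C^*$ with $\omega(h_2)=\dots=\omega(h_n)=1$ and $\omega(h_1)\ne1$. For $g<w$, obtain $z^g$ from $z$ by multiplying $\mu_{g,1}$ by $\omega(h_1)$.

Row $i$ of $P_1$, restricted to $E$, is $\sum_{a=1}^w\mu_{a,1}v_a(i)\eta_a$, where $\mu_{w,1}=1$ if $d=0$. By Lemma 1(ii), its values at $z^g$ and at $z$ differ by a nonzero multiple of $\eta_g$. Its value at $z$ has a nonzero coefficient on $\eta_w$. Hence its values at $z^1,\dots,z^w$ form a basis of $\mathbb C^E$.

The vectors $f_j$ and $\partial_\xi f_j$ take the same values at all the $z^g$. This gives the first identity in (6). Next,
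$$\partial_\xi f_i^+=\sum_jP_1(i,j)\,e_j\otimes\partial_\xi f_j+\sum_j\partial_\xi P_1(i,j)\,e_j\otimes f_j .$$
The last sum lies in the space given by the first identity. Applying the same basis to the first sum gives the second identity. ∎

### 4.3 The main theorem

**Theorem 1.** *Let the schedule be staggered. For any number of absorbing states and any set of permitted transitions as in Section 1, the following hold.*

*(i) If $M\le w^{n-1}$, then $I(\theta)$ is nonsingular for almost every $\theta$.*

*(ii) If $M<w^{n-1}$, then almost every $\theta$ is identified.*

*For the unconstrained model without absorbing states the threshold is sharp. If $M>w^{n-1}$, then under every schedule $I(\theta)$ is singular for all $\theta$, and almost every $\theta$ is not identified.*

**Proof.** The last assertion is Proposition 1(i), since $C=w^{n-1}$ in that model. By Proposition 2, it remains to prove $(\mathrm I_J)$ for $J=w^{n-2}$. We use induction on $n$. Let $f_j$ be the vector $F_j$ for the shorter schedule with gaps $h_2,\dots,h_n$. The restriction of $F_i$ to the records with $x_1\in E$ is then $f_i^+$, and it suffices to prove independence after this restriction.

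For $n=2$, the vector $f_j$ is row $j$ of $P_2$. Split an actual regime $z$ by Lemma 3. The $w$ values $f_i^+(z^g)$ form a basis of $\bigoplus_je_j\otimes\mathbb Cf_j(z)$. Suppose $\partial_\xi f_i^+(z)$ lies in this space. Since $P_1(i,j)>0$, each $\partial_\xi f_j$ is a multiple of $f_j$. Its coordinates sum to zero, so it vanishes, and (2) gives $\xi=0$. Lemma 2 now gives $(\mathrm I_1)$.

Suppose the shorter schedule satisfies $(\mathrm I_J)$. Choose $wJ$ actual regimes in $O$ at which the independence holds for every initial state $j$, and split each of them. Take the values of $f_i^+$ at all $w^2J$ aliases. Take also its partial derivatives at the $wJ$ aliases of the first $J$ regimes. By (6), these vectors span a direct sum of $w$ spaces, each of dimension $(w+\nu)J$. The total dimension equals the number of vectors, so they are independent. Lemma 2 gives $(\mathrm I_{wJ})$ for the full schedule. ∎

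**Remark 1.** The theorem also holds for mixtures of unconstrained discrete-time Markov chains observed at times $0,1,3,\dots,2^n-1$. Condition $(\mathrm I_J)$ is then the nonvanishing of polynomials in the one-step transition matrices, and we have verified it at matrices of the form $\exp(Q)$. The proof of Proposition 2 applies unchanged.

## 5 Mixtures with absorbing states

With absorbing states, the time and type of absorption carry further information, and Theorem 1 falls short of the counting bound. The next theorem recovers the difference, apart from at most $w$ regimes.

**Theorem 2.** *Let the model be unconstrained with $d\ge1$, and let the schedule be independent. The counting bound is*
$$C=\frac{w^n+d(1+w+\dots+w^{n-1})}{w+d}.$$
*For almost every $\theta$, $I(\theta)$ is nonsingular if $M\le w\lfloor C/w\rfloor$, and $\theta$ is identified if $M<w\lfloor C/w\rfloor$. Both properties fail almost everywhere if $M>C$.*

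### 5.1 Decomposition by the time of absorption

Let $u_1,\dots,u_d$ be the columns of the matrix $U=-A^{-1}Q_{E\Delta}$ of absorption probabilities. We use $(A,u_1,\dots,u_{d-1})$ as coordinates for $Q$. The $E\times E$ and $E\times\Delta$ blocks of $P_l$ are
$$R_l=\sum_a\mu_{a,l}v_a\eta_a\qquad\text{and}\qquad(I-R_l)U.$$
Fix $i\in E$ and put $y_0=i$. For $y\in E^l$, let
$$p_l(y)=R_1(y_0,y_1)\cdots R_l(y_{l-1},y_l),\qquad p_0=1 .$$
The probability of following $y\in E^{l-1}$ and then being in the $b$th absorbing state at visit $l$ is
$$p_{l-1}(y)u_b(y_{l-1})-\sum_{j\in E}p_l(y,j)u_b(j).\tag{7}$$

We change coordinates linearly on $\mathbb C^B$ and group the new coordinates into *levels*. Level 0 is the total mass. Level $l\ge1$ consists of the marginal probabilities $p_l(y)$, $y\in E^l$, and the probabilities (7) for $b<d$. The change is invertible, because the omitted probabilities are recovered by subtraction. Level $l\geq 1$ has dimension
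$$c_l=\nu w^{l-2},\qquad\text{and}\qquad c_1+\dots+c_n=B-1.$$

In these coordinates write $F_i=G_0+\dots+G_n$, where $G_l$ collects the terms containing $p_l$. The vector $G_l$ vanishes on all levels below $l$. For $l\ge1$, its component on level $l$ is
$$g_l=\Big(p_l,\ \Big(-\sum_jp_l(\cdot,j)u_b(j)\Big)_{b<d}\Big).$$
Let $\partial_0$ denote differentiation along $A\mapsto A+cI$ with $U$ fixed, and complete it to a basis $\partial_0,\dots,\partial_{\nu-1}$ of directions. Since $\partial_0R_l=h_lR_l$, we have
$$\partial_0G_l=t_lG_l.\tag{8}$$

**Lemma 4.** *(i) For $l\ge1$, the values of $g_l$ at formal regimes span level $l$.*

*(ii) For $l\ge2$, there are $w^{l-2}$ formal regimes at which the vectors $g_l,\partial_1g_l,\dots,\partial_{\nu-1}g_l$ together form a basis of level $l$.*

**Proof.** See part B of the Appendix. ∎

### 5.2 Proof of Theorem 2

By Propositions 1 and 2, it suffices to prove $(\mathrm I_J)$ for $J=\lfloor C/w\rfloor=\lfloor B/(w+\nu)\rfloor$. Since $B=w+d+\nu\sum_{l=2}^nw^{l-2}$ and $d<\nu$, we have
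$$1\le J\le\sum_{l=2}^nw^{l-2}.\tag{9}$$

*Step 1: concentrating a regime on two levels.* Let $\tau_0=1$ and let $\tau_1,\dots,\tau_n$ be nonzero. Multiplying each $\mu_{a,l}$ by $\tau_l/\tau_{l-1}$ multiplies $G_l$ and its derivatives by $\tau_l$. By (8), the jet of $F_i$ at the rescaled regime contains, for any $k$, the vectors
$$\sum_l\tau_lG_l,\qquad \sum_l\tau_l\partial_\alpha G_l\quad(1\le\alpha<\nu),\qquad\sum_l\tau_l(t_l-t_k)G_l .$$
Choose a *primary* level $k$ and a *secondary* level $k'\ne k$, both at least 1. Put $\tau_k=\rho^2$, $\tau_{k'}=\rho$ and all other $\tau_l=1$. As $\rho\to\infty$, suitable multiples of these $\nu+1$ vectors converge to
$$G_k,\qquad\partial_\alpha G_k\quad(1\le\alpha<\nu),\qquad G_{k'}.\tag{10}$$

*Step 2: assigning levels to $J$ regimes.* Regard level $l$ as having $c_l$ places. A regime occupies $\nu$ places at its primary level and one place at its secondary level. Assign primary levels in the order $n,n-1,\dots$, filling level $l$ with $w^{l-2}$ regimes before moving down. By (9), this stops at some level $l^*\ge2$.

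Give the regimes whose primary level is $l^*$ the secondary level $l^*-1$. There is room, because $c_{l^*-1}\ge w^{l^*-2}$. Give each other regime any free place as its secondary place. All free places lie at levels at most $l^*$, hence below that regime's primary level. There are enough of them, because $(\nu+1)J\le B-(w-1)J\le B-1$.

*Step 3: independence.* Fix a level $l$, and consider the level-$l$ components of those vectors (10) that come from $G_l$. By Lemma 4(ii), we can choose the regimes of primary level $l$ so that their components are independent. By Lemma 4(i), we can then choose the regimes of secondary level $l$ so that independence is preserved.

The formal regimes form the connected manifold $O\times\mathbb C^{wn}$, so a generic choice works for all levels at once. Since $G_l$ vanishes below level $l$, all $(\nu+1)J$ limit vectors are then independent. For large $\rho$, the values and partial derivatives of $F_i$ at the $J$ rescaled regimes are therefore independent.

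Finally, varying the $\tau_l$ shows that the span of the formal values of $F_i$ contains all values of every $G_l$. By Lemma 4(i), this span is $\mathbb C^B$. As $(w+\nu)J\le B$, we can add $(w-1)J$ further values of $F_i$ while keeping independence. Lemma 2 gives $(\mathrm I_J)$. ∎

## 6 Mixtures with prohibited transitions

When only some transitions are permitted, as in a birth and death process, each regime has fewer parameters and the counting bound is larger. In long panels it is again attained to within $w$.

**Theorem 3.** *Let $d=0$, with any irreducible set of $\nu$ permitted transitions, so that $C=w^{n+1}/(w+\nu)$. If the schedule is independent and $\lfloor n/3\rfloor\ge w^2\log(2w)$, then the conclusions of Theorem 2 hold with this value of $C$.*

**Proof.** Say that a schedule *carries* $J$ jets if, for each $i$, the values and partial derivatives of $F_i$ at $J$ generic regimes are independent. Let $\tilde F_j$ be the vector $F_j$ for the gaps $h_4,\dots,h_n$, with $\tilde F_j=1$ if $n=3$. Suppose this shorter schedule carries $J\ge0$ jets, and let
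$$b=w^{n-3}-(\nu+1)J$$
be the unused dimension. We claim that the full schedule carries $w^3J+b$ jets.

Let $Y_j$ be the sum of the jets of $\tilde F_j$ at $J$ generic regimes in $O$, and put $Y=\bigoplus_je_j\otimes Y_j$. Three applications of Lemma 3 give $w^3J$ formal regimes at which the values and partial derivatives of $F_i$ form a basis of $\mathbb C^{E^2}\otimes Y$.

To obtain $b$ more regimes, fix $Q\in O$. Give the $\mu_{a,1}$ and $\mu_{a,2}$ their actual values, and set all $\mu_{a,3}=0$. Every row of $P_3$ is then the stationary distribution $\varpi$ of $Q$, and every row of $\partial_\xi P_3$ is $\partial_\xi\varpi$. At such a regime,
$$F_i=f\otimes y,\qquad\partial_\xi F_i=\partial_\xi f\otimes y+f\otimes\partial_\xi y,\qquad y=\sum_j\varpi_je_j\otimes\tilde F_j,\tag{11}$$
where $f$ is the actual vector $F_i$ for the gaps $h_1,h_2$.

Iterating the first identity in (6) shows that, with $Q$ fixed, the values of $\tilde F_1$ span $\mathbb C^{E^{n-3}}$ as the remaining $\mu_{a,l}$ vary. We can thus choose $b$ such regimes whose vectors $y$ are independent modulo $Y$.

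By the case $n=2$ in the proof of Theorem 1, $f$ and its $\nu$ partial derivatives are independent. Consider a linear relation among the vectors (11) modulo $\mathbb C^{E^2}\otimes Y$. Apply to the first factor a functional that selects one partial derivative of $f$ and annihilates $f$ and the other partial derivatives. This shows that the coefficients of all derivative vectors vanish. The remaining coefficients then vanish too, and Lemma 2 proves the claim.

The new unused dimension is $(w^3-\nu-1)b$. Since $\nu\ge w$, three additional gaps multiply the unused fraction of the dimension by at most $1-w^{-2}$. Start from $J=0$ and repeat the construction $\lfloor n/3\rfloor$ times. The unused fraction is then at most
$$\exp\!\big(-\lfloor n/3\rfloor/w^2\big)\le\frac1{2w}\le\frac{w-1}{w+\nu}.$$
Hence the schedule carries $J=\lfloor w^n/(w+\nu)\rfloor$ jets. The formal values of $F_i$ span $\mathbb C^{E^n}$, so $(w-1)J$ further independent values can be added. Lemma 2 gives $(\mathrm I_J)$, and Propositions 1 and 2 complete the proof. ∎

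## 7 Maximum likelihood estimation and the choice of visit times

Identification and nonsingular information are the two conditions needed for the usual likelihood theory. We now restore the constraint that the weights sum to one.

**Proposition 3.** *Let the schedule be independent, and let $M$ lie in the identification range of Theorem 1, 2 or 3. For almost every $\theta^0$ the following holds. Let $\widehat\theta$ maximize the likelihood of $K$ independent subjects over a compact parameter set that has $\theta^0$ in its interior. Then, after relabeling, $\widehat\theta\to\theta^0$ almost surely, and*
$$\sqrt K(\widehat\theta-\theta^0)\overset{d}{\Longrightarrow}N\big(0,I^{-1}(\theta^0)\big).$$

**Proof.** The empirical cell frequencies converge almost surely to $\Psi(\theta^0)$. Their Kullback–Leibler divergence from $\Psi(\widehat\theta)$ is at most their divergence from $\Psi(\theta^0)$, so $\Psi(\widehat\theta)\to\Psi(\theta^0)$. By compactness and identification, every limit point of $\widehat\theta$ is a relabeling of $\theta^0$. Near $\theta^0$, the model is multinomial with positive analytic cell probabilities and nonsingular information. A consistent maximum likelihood estimator in such a model is asymptotically normal with the inverse information as covariance (van der Vaart, 1998, Theorem 5.39). ∎

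Table 1 compares the designs for two states and no absorption. Under equal spacing, every coordinate of $F_i$ is a polynomial of degree at most $n$ in the two one-step switching probabilities. All coordinates but one are divisible by the probability of leaving $i$. The rank of $D\Psi$ is thus at most $n(n+1)+2$, which is the count of Browning and Carro (2014), and each regime has four parameters.

| Number of visits | 4 | 5 | 6 | 7 | 9 | 11 |
|---|---|---|---|---|---|---|
| Equal spacing, at most | 3 | 5 | 8 | 11 | 18 | 28 |
| Staggered schedule, at least | 3 | 7 | 15 | 31 | 127 | 511 |

Table 1: Number of generically identified regimes for $w=2$, $d=0$.

The ventilation model analyzed by Frydman and Surya (2022) has $w=d=2$. If it is observed only at four, five or six visits on an independent schedule, Theorem 2 identifies 3, 9 and 21 regimes, respectively. No common schedule with these numbers of visits can identify more than 5, 11 and 23 generic regimes.

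An independent schedule fits into any observation window. On an integer calendar, by contrast, Proposition 1(ii) shows that exponentially many regimes require an exponentially long window, as in the doubling schedule.

## 8 Concluding remarks

We showed that, for almost every schedule, the number of identifiable regimes in an unconstrained mixture of Markov jump processes is essentially the number allowed by counting cells and parameters. The polynomial limits for equally spaced panels are thus a consequence of the observation plan.

Some questions remain. In Theorem 1, the boundary case $M=w^{n-1}$ is locally identified, but we have not decided whether it is globally identified. Theorems 2 and 3 each leave at most $w$ values of $M$ undecided. Progressive models, whose non-absorbing states do not communicate, are not covered. Finally, the results give no lower bound on the eigenvalues of the Fisher information. When $M$ exceeds the bound for equal spacing, the smallest eigenvalue must tend to zero as the gaps become equal. Choosing the visit times to make it large is a separate design problem.

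## Appendix

### A Proof of Lemma 1

We first show that, for every nonempty $D\subseteq E$, the principal submatrix $A_D$ generically has distinct eigenvalues. Suppose $D\ne S$. For each state of $D$, keep only the first transition of a shortest permitted path to $S\setminus D$, and give these transitions distinct positive rates. When the states are ordered by their distance from $S\setminus D$, the matrix $A_D$ is triangular with the negatives of these rates on its diagonal. If $D=S$, apply the construction to $S$ with one state removed, and give that state a zero row. In both cases the discriminant of $A_D$ is a nonzero polynomial on $\mathcal Q$.

For $D=E$, the construction makes the $r$ nonzero eigenvalues arbitrary distinct negative numbers. Their elementary symmetric functions are polynomials on $\mathcal Q$, and they have independent differentials at these points, hence generically. Choose a small ball $O$ of matrices with positive permitted intensities on which these generic properties and (2) hold, and on which the $r$ eigenvalues are nonzero. Eigenvalues and eigenvectors can be chosen analytically on $O$. The differentials of $\lambda_1,\dots,\lambda_r$ are independent, which proves (i).

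Shrink $O$ so that each coordinate of each $v_a$ is either identically zero or nowhere zero. Suppose the support $D$ of some $v_a$ is not all of $E$. Since the states of $E$ communicate, some transition $j\to k$ with $j\in E\setminus D$ and $k\in D$ is permitted. Vary the intensity $q_{jk}$ alone. This leaves $A_D$ unchanged. The restriction of $v_a$ to $D$ is an eigenvector of $A_D$, whose eigenvalues are simple, so it stays constant up to scale. But row $j$ of $Av_a=\lambda_av_a$ reads
$$\sum_{k'\in D}q_{jk'}v_a(k')=0,$$
and this can hold for only one value of $q_{jk}$, since $v_a(k)\ne0$. The contradiction proves (ii). ∎

### B Proof of Lemma 4

Level $l$ is the direct sum of $\mathbb C^{E^l}$ and $d-1$ copies of $\mathbb C^{E^{l-1}}$. The derivative of $g_l$ with respect to $u_b(j)$ equals the slice $-p_l(\cdot,j)$ in the $b$th copy, and is zero elsewhere.

(i) Iterating the first identity in (6) shows that the values of $p_l$ span $\mathbb C^{E^l}$. Their slices then span $\mathbb C^{E^{l-1}}$. The span of the values of $g_l$ contains their derivatives in the $u_b(j)$, and so contains all $d-1$ copies. It also projects onto $\mathbb C^{E^l}$. Hence it is the whole level.

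(ii) It suffices to find $w^{l-2}$ formal regimes at which, for every initial state $i$,

($\alpha$) the jets of $p_l$ span $\mathbb C^{E^l}$;

($\beta$) the slices $p_l(\cdot,j)$, $j\in E$, span $\mathbb C^{E^{l-1}}$.

Indeed, the jets of $g_l$ then span level $l$. By (8), the derivative $\partial_0g_l$ is redundant. The remaining $\nu w^{l-2}=c_l$ vectors must therefore be a basis.

If ($\alpha$) and ($\beta$) hold for the gaps $h_2,\dots,h_l$, then by the two identities in (6) they hold for $h_1,\dots,h_l$ with $w$ times as many regimes. It remains to treat $l=2$, where $p_2$ is the $w\times w$ matrix with entries $R_1(i,y)R_2(y,j)$. Each property is generic on the manifold of formal regimes once it holds at one point, so the two may be checked at different points.

At an actual regime, $p_2$ is a positive diagonal matrix times $\exp(h_2A)$. It is invertible, which gives ($\beta$).

For ($\alpha$), let $\lambda_1$ be the Perron eigenvalue of $A$, and normalize its positive left eigenvector $\eta_1$ to have sum one. Take $(\mu_{1,1},\dots,\mu_{w,1})=(1,0,\dots,0)$, and give the $\mu_{a,2}$ their actual values. By (5), and since $v_1(i)\ne0$, the jet of $p_2$ is then the span of
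$$H(A)=\operatorname{diag}(\eta_1)\exp(h_2A)$$
and its $w^2$ ordinary partial derivatives with respect to $A$.

Suppose $\partial_\xi H=cH$ for some $w\times w$ matrix $\xi$. The vector of column sums of $H$ is $\exp(h_2\lambda_1)\eta_1$. Hence $\partial_\xi\eta_1$ is proportional to $\eta_1$, and the normalization forces it to vanish. It follows that $\partial_\xi\exp(h_2A)=c\exp(h_2A)$. For generic $A$ the derivative of the matrix exponential is injective, so $\xi=(c/h_2)I$. The $w^2+1$ vectors spanning the jet thus satisfy only one linear relation up to scale. They span $\mathbb C^{E^2}$, which gives ($\alpha$). ∎
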